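# The Price of Likelihood Weighting in Sparse High-Dimensional Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the innovations of a vector autoregressive (VAR) model are correlated, it is customary to weight the least squares criterion by their inverse covariance matrix. We ask whether weighted estimators keep the entrywise consistency that equation-by-equation estimators have under row- and column-wise sparsity. The answer depends on the matrix $P$ of coefficients obtained by regressing each innovation on the others. Suppose that $\|P\|_l\le\vartheta<1$ for some $2\le l<\infty$. With $d$ series and $n$ observations, the critical dimension is $d=n^{l/2}$ for the weighted Lasso. It is $d=n^l$ for the maximum likelihood estimator that knows the true support and the true innovation covariance. Below these dimensions the estimators are consistent, and above them an estimated coefficient can diverge. Diagonal dominance is a sharp boundary: in well-conditioned models $\|P\|_\infty\le1$ costs at most a logarithm, whereas $\|P\|_\infty\le1+\epsilon$ allows divergence in polynomial dimension. The counterexamples have bounded sparsity and are arbitrarily close to white noise in spectral norm. Stopping the likelihood iteration early gives the full first-order benefit of weighting without these restrictions.

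## 1 Introduction

Large VAR models are usually fitted under a sparsity assumption. Krampe and Paparoditis (2020) argue that, for time series, one should bound the number of non-zero coefficients in each row and each column, and leave their total number free. In that setting, the Lasso applied to one equation at a time estimates all coefficients consistently, even when the dimension is far larger than the sample size. Thresholding then yields consistency in every induced matrix norm.

Fitting one equation at a time ignores the correlation between the innovations. The classical remedy is to weight the equations by the inverse innovation covariance; see Zellner (1962) and Lütkepohl (2005, Section 5.2). The weighted Lasso performs well in the simulations of Krampe and Paparoditis, who point out that its theory does not cover their sparsity setting. This suggests a basic question: *does weighting by the correct matrix preserve the consistency that the unweighted estimators already have?*

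We show that it need not, and we determine the exponent of the worst possible loss. Weighting passes the bias of each equation on to other equations. Many negligible biases can accumulate in one coefficient, although no series has more than a bounded number of direct links. This happens to the shrinkage bias of the Lasso, and also to the bias of order $1/n$ of unpenalized autoregressions. The main results are the lower bounds in Theorems 3 and 4. They match the upper bounds of Theorems 1 and 2, and Theorem 5 gives a remedy.

We use the following notation. For a matrix $B$, $\|B\|_l$ is the norm induced by the vector $l$-norm, so $\|B\|_1$ and $\|B\|_\infty$ are the largest absolute column and row sums. Further, $\|B\|_{\max}$ is the largest absolute entry, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The $i$th row $B_i$ is treated as a column vector. For an index set $T$, $\mathbf 1_T$ is its indicator, and a restriction $x_T$ is identified with its extension by zeros.

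We observe $X_1,\dots,X_n$ from the stationary $d$-dimensional VAR($p$) process
$$X_t=AW_{t-1}+\varepsilon_t,\qquad W_t=(X_t^\top,\dots,X_{t-p+1}^\top)^\top ,$$
with $A\in\mathbb R^{d\times dp}$ and companion matrix $\mathbb A$. Let $S$ be the support of $A$. Put $\Sigma=\operatorname{Var}(\varepsilon_t)$, $\Omega=\Sigma^{-1}$, $\Gamma=\operatorname{Var}(W_t)$, $N=n-p$, and
$$\hat\Gamma=\frac1N\sum_{t=p+1}^nW_{t-1}W_{t-1}^\top,\qquad \Xi=\frac1N\sum_{t=p+1}^n\varepsilon_tW_{t-1}^\top,\qquad \delta_n=\sqrt{\frac{\log(dn)}N}.$$

**Assumption G.** The innovations are i.i.d. Gaussian. Each row of $A$ has at most $s$ non-zero entries. The quantities $\sum_{j\ge0}\|\mathbb A^j\|_2$, $\|\Sigma\|_2$, $\|\Omega\|_\infty$ and $\|\Gamma^{-1}\|_2$ are at most $M$. The numbers $p,s,M$ are fixed, and $\delta_n\to0$.

"With high probability" means with probability tending to one as $n\to\infty$.

## 2 Different Weighted Estimators for VAR Models

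For a positive definite weight matrix $Q$, let
$$\ell_Q(B)=\frac1{2N}\sum_{t=p+1}^n(X_t-BW_{t-1})^\top Q(X_t-BW_{t-1}).$$
The weighted Lasso is any
$$\hat A^{(La)}\in\operatorname*{argmin}_B\ \ell_Q(B)+\lambda\|\operatorname{vec}B\|_1.\tag{1}$$

For $Q=I$, problem (1) splits into $d$ ordinary Lasso problems. Kock and Callot (2015) and Masini, Medeiros and Mendes (2022) bound the error of each row. For Gaussian innovations, the dimension enters only through logarithms. Suppose that the columns of $A$ are also $s$-sparse and that an estimator has entrywise error at most $t$. Thresholding at level $t$ then gives an error $O(st)$ in every induced norm (Krampe and Paparoditis, 2020, Theorem 1). Conversely, every induced norm dominates $\|\cdot\|_{\max}$. The entrywise error is therefore the decisive quantity.

For $Q=\Omega$, or an estimate of it, (1) is the penalized likelihood estimator. It was studied for multivariate regression by Rothman, Levina and Zhu (2010), and for VAR models by Basu and Michailidis (2015) and Davis, Zang and Zheng (2016). If $A$ has $k$ non-zero entries in total and $N\gtrsim k\log d$, Basu and Michailidis obtain
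$$\|\operatorname{vec}(\hat A^{(La)}-A)\|_1\le Ck\lambda,\qquad \|\hat A^{(La)}-A\|_F\le C\sqrt k\,\lambda\tag{2}$$
for $\lambda\asymp\sqrt{\log(d)/N}$. Lin and Michailidis (2017) give Frobenius bounds with estimated weights. Under row- and column-wise sparsity, $k$ is typically of order $d$, so (2) is silent when $d\ge n$. It also does not say how the error is distributed over the equations. Perrot-Dockès et al. (2018) prove sign consistency in multivariate regression, under an irrepresentable condition on the weighted design.

Adaptive penalties, non-convex penalties and refitting all aim to reproduce the restricted maximum likelihood estimator
$$\hat A^{(ML)}=\operatorname*{argmin}\{\ell_\Omega(B): B\text{ is supported on }S\}.$$
For such oracle properties see Uematsu (2015), whose VAR result keeps the number of non-zero coefficients fixed. On matrices supported on $S$, define the information operator $\mathcal H$ and the efficient linear term $\Lambda$ by
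$$\mathcal H\Delta=(\Omega\Delta\Gamma)_S,\qquad \Lambda=\mathcal H^{-1}(\Omega\Xi)_S .$$
Then $\Lambda$ has mean zero and covariance $\mathcal H^{-1}/N$, the inverse Fisher information. In fixed dimension, $\hat A^{(ML)}-A=\Lambda+O_P(1/n)$.

Tan, Chiong and Moon (2018) study generalized least squares with many equations. They assume strictly exogenous regressors. With such regressors and known $\Omega$, the estimator is conditionally unbiased and at least as precise as ordinary least squares, in any dimension. Theorem 4 shows that strict exogeneity cannot simply be dropped.

## 3 Error Bounds under Row- and Column-Wise Sparsity

Associate with the weight matrix $Q$ the matrix
$$P=I-\operatorname{diag}(Q)^{-1}Q .$$
For $Q=\Omega$, row $i$ of $P$ contains the coefficients of the regression of $\varepsilon_{t,i}$ on the other innovations. The condition $\|P\|_\infty<1$ is strict diagonal dominance, the Gaussian form of the condition of Dobrushin (1968).

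The first bound is deterministic, and $Q$ may depend on the data. Write $\|x\|_{\hat\Gamma}^2=x^\top\hat\Gamma x$.

**Theorem 1.** *Let the rows of $A$ be $s$-sparse and let $q_0\le Q_{ii}\le q_1$ for all $i$, with $q_0>0$. Suppose that $\|Q\Xi\|_{\max}\le\lambda/2$ and*
$$\|x\|_{\hat\Gamma}^2\ge\mu\|x\|_2^2-\tau^2\|x\|_1^2\quad\text{for all }x,\qquad 64s\tau^2\le\mu,\tag{3}$$
*where $\mu>0$. Suppose that $\|P\|_l\le\vartheta<1$ for some $l\in[2,\infty]$, and put*
$$b=\frac{2\lambda\sqrt{s/\mu}}{q_0(1-\vartheta)}\,d^{1/l}.$$
*Then every row of $\Delta=\hat A^{(La)}-A$ satisfies*
$$\|\Delta_i\|_{\hat\Gamma}\le b,\qquad \|\Delta_i\|_1\le q_1b^2/\lambda,\qquad \|\Delta_i\|_2\le\mu^{-1/2}\big(b+q_1\tau b^2/\lambda\big).$$

Under Assumption G, condition (3) holds with high probability with $\mu$ bounded away from zero and $\tau=O(\delta_n)$ (Basu and Michailidis, 2015, Proposition 4.2). For $Q=\Omega$ we may take $\lambda$ to be a large multiple of $\delta_n$. The entrywise error is then $O(d^{1/l}\delta_n)$ as long as this quantity is bounded.

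**Theorem 2.** *Under Assumption G, let $Q=\Omega$ and $\|P\|_l\le\vartheta<1$. With high probability,*
$$\|\Lambda\|_{\max}\le C\delta_n,\qquad \|\hat A^{(ML)}-A-\Lambda\|_{\max}\le \frac{C}{1-\vartheta}\,d^{1/l}\delta_n^2,$$
*where $C$ depends only on $p,s,M$.*

We now show that the factor $d^{1/l}$ is real, even in very benign models. Let $0<\epsilon\le1/2$. A family of Gaussian VAR(1) models, one for each large $d$, is called *$\epsilon$-regular* if:

1. $\Omega=I-P$, where $P$ has zero diagonal, $\|P\|_2\le\epsilon$ and $\|A\|_2\le\epsilon$;
2. the number of non-zero entries in each row and column of $A$ and $\Omega$ is bounded independently of $d$;
3. these entries belong to a finite set that does not depend on $d$.

Such a family satisfies Assumption G and lies in a fixed strict sparsity class of Krampe and Paparoditis. The thresholded row-wise Lasso recovers its support and has error $O(\delta_n)$ in every induced norm.

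Each of the next two theorems holds in both of the following cases.

* **Case (a).** Arbitrary $l\in[2,\infty)$ and $\gamma\in(0,1/l)$ are given, and the family satisfies $\|P\|_l\le\epsilon$.
* **Case (b).** The family satisfies $\|P\|_\infty\le1+\epsilon$, and $\gamma>0$ is a suitable number depending on $\epsilon$.

**Theorem 3.** *There are an $\epsilon$-regular family, a number $\lambda_0>0$ and an absolute constant $C_0$ with the following property. Let $d\to\infty$ and $\delta_n\to0$. Let $Q$ be symmetric and vanish wherever $\Omega$ does, with $\|Q-\Omega\|_\infty\to0$ in probability. Then, with high probability, for all $\lambda\in[C_0\delta_n,\lambda_0]$ and every minimizer in (1),*
$$\|\hat A^{(La)}-A\|_{\max}\ge\lambda d^{\gamma},\qquad \|\hat A^{(La)}-A\|_1\ge\lambda d^{1-\epsilon}.$$

The theorem covers the true weights, consistent estimates with the correct zero pattern, and data-driven tuning within the stated range. For $l=2$, one column nearly attains the first rate in (2), and one entry nearly attains the second. The offending entry links two series that are independent at all leads and lags.

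Thresholding does not repair the estimate when $\lambda d^\gamma\to\infty$. The threshold would have to diverge, and it would then erase true coefficients whose estimates are bounded.

Removing the penalty and revealing the support only postpones the failure.

**Theorem 4.** *There is an $\epsilon$-regular family such that, if $d\to\infty$ and $d^\gamma\le n^2$, then with high probability*
$$\|\hat A^{(ML)}-A\|_{\max}\ge d^\gamma/n .$$

In the same models, equation-by-equation least squares on $S$ has entrywise error $O(\delta_n)$.

The efficiency of weighting can nevertheless be attained. Let $\tilde A^{[0]}$ be this least squares estimator. Fix a step size $0<\sigma\le(\|\Omega\|_2\|\Gamma\|_2)^{-1}$ and set
$$\tilde A^{[k+1]}=\tilde A^{[k]}-\sigma\big(\nabla\ell_Q(\tilde A^{[k]})\big)_S .$$
This is a $k$-step estimator in the tradition of Le Cam; see also Robinson (1988).

**Theorem 5.** *Under Assumption G, let $\|Q-\Omega\|_\infty\le M\delta_n$ with high probability. There are constants $C$, $C_1>1$ and $\varrho<1$, depending only on $p,s,M,\sigma$, such that with high probability*
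$$\|\tilde A^{[k]}-A-\Lambda\|_{\max}\le C\big(\varrho^k\delta_n+C_1^k\delta_n^2\big)\qquad\text{for all }k\le n.$$
*In particular, if $d$ is at most polynomial in $n$ and $\log\log n\ll k\ll\log n$, the left side is $o_P(n^{-1/2})$.*

No norm of $P$ is required to be below one. When the non-zero coefficients exceed a large multiple of $\delta_n$, the thresholded row-wise Lasso supplies $S$. With $Q=\Omega$, the iteration converges to $\hat A^{(ML)}$. In the models of Theorem 4, it therefore passes through an efficient estimator on its way to one that can diverge.

### 3.1 The effect of innovation dependence on the admissible dimension

**Corollary 6.** *Let $d=\lfloor n^a\rfloor$, $Q=\Omega$ and $0<\vartheta<1$, and let $\lambda$ be a sufficiently large multiple of $\delta_n$. Consider families that satisfy Assumption G and have bounded column sparsity. Consistency and divergence refer to $\|\cdot\|_{\max}$.*

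*(i) Let $2\le l<\infty$. Among families with $\|P\|_l\le\vartheta$, the estimator $\hat A^{(La)}$ is always consistent if $a<l/2$, and can diverge if $a>l/2$. The estimator $\hat A^{(ML)}$ is always consistent if $a<l$, and can diverge if $a>l$.*

*(ii) Among families with $\|P\|_2\le\vartheta$ and $\|P\|_\infty\le\theta$, each of the two estimators is consistent for all families and all $a$ if and only if $\theta\le1$.*

Section 3.1 of Krampe and Paparoditis (2020) relates the errors of the unweighted estimators to persistence and to the condition number of $\Sigma$. In an $\epsilon$-regular family, both are almost as favourable as possible. Weighted estimators are thus sensitive to a feature of $\Sigma$ that its extreme eigenvalues do not reveal.

## 4 Examples

This section constructs the families of Theorems 3 and 4. Put $\kappa=\epsilon/4$ and $g=1+\epsilon/2$, and let $R$ be a large power of $8$.

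* In case (a), fix $\gamma_0$ with $\gamma<\gamma_0<\min(1/l,\,1.1\gamma)$ and put $G=R^{\gamma_0}$.
* In case (b), put $G=g$ and $\gamma_0=\log g/\log R$.

In both cases $G\ge g$ for large $R$, and $G^2/R\to0$ as $R\to\infty$. The examples share two ingredients.

**The tree.** Some of the series are the nodes of a complete $R$-ary tree, with leaves at height $0$ and root at height $h^*$. If $v$ has height $h$ and $v'$ is a child of $v$, put $P_{vv'}=P_{v'v}=g_h/R$, where $g_h\in\{g,G\}$. All other entries of $P$ are zero. Splitting $P$ into its two triangular parts gives
$$\|P\|_{l'}\le G\big(R^{-1/l'}+R^{1/l'-1}\big),\qquad 1\le l'\le\infty.\tag{4}$$
Hence all requirements on $P$ hold for large $R$. This gap between the $2$-norm and the $\infty$-norm on trees is classical (Kesten, 1959).

An error shared by all children of a node reaches that node multiplied by $g_h>1$. Column sparsity, however, prevents many leaves from sharing a regressor. The second ingredient turns errors on different regressors into errors on common ones.

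**The blocks.** A *block* is a set of $D=8^r$ series indexed by the vector space $\mathbb F_8^r$. Its *ports* are the $D$ affine hyperplanes
$$J=\{x:x_1+\theta_2x_2+\dots+\theta_rx_r=\theta_1\},\qquad\theta\in\mathbb F_8^r.$$
They form $D/8$ classes of eight parallel hyperplanes. Write $c(J)$ for the block of $J$, and put $\psi_J=8\cdot\mathbf 1_J-\mathbf 1_{c(J)}$.

Each $\psi_J$ has mean zero, and the $\psi_J$ of a parallel class sum to zero. The product $\psi_J^\top\psi_{J'}$ is $7D$ if $J=J'$, is $-D$ for distinct parallel ports, and is $0$ otherwise. Hence, within one block, $\Pi^\circ=(8D)^{-1}\sum_J\psi_J\psi_J^\top$ is an orthogonal projection of rank $7D/8$. Every $\psi_J$ sums to zero along each line in the direction of $x_1$. Comparing dimensions shows that $\Pi^\circ$ subtracts the average along these lines, so $\|\Pi^\circ\|_\infty\le2$.

Blocks are arranged in levels $0,\dots,L+1$, with a single block at the top. Each port $J$ of level $k\ge1$ has its own $K$ blocks of level $k-1$, whose union is its *input* $\mathrm{in}(J)$. It also has its own *driver*, a white noise series whose lag enters the equations of the block series with coefficient vector
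$$b_J=\kappa\Big(\frac{\mathbf 1_{\mathrm{in}(J)}}{\sqrt{KD}}+\frac{\psi_J}{\sqrt{8D}}\Big).$$
The matrix with columns $b_J$ has spectral norm at most $\sqrt2\kappa$.

If the block series have independent innovations and no other regressors, their covariance is $I+\sum_Jb_Jb_J^\top$. For a port $J$, and for a block $c\subset\mathrm{in}(J^+)$, this gives
$$\Gamma\psi_J=(1+\kappa^2)\psi_J+\frac{\kappa^2}{\sqrt{8K}}\Big(7\cdot\mathbf 1_{\mathrm{in}(J)}-\sum_{J'\parallel J,\ J'\ne J}\mathbf 1_{\mathrm{in}(J')}\Big),\tag{5}$$
$$\Gamma\mathbf 1_c=\mathbf 1_c+\frac{\kappa^2}K\mathbf 1_{\mathrm{in}(J^+)}+\frac{\kappa^2}{\sqrt{8K}}\psi_{J^+}.\tag{6}$$

Fix a port $J^*$ of level $L$. Only $L$ grows with $d$. We take it as large as possible and fill up to $d$ series with independent white noise.

### 4.1 Example 1

This example is used for Theorem 3. Its parameters are chosen in the following order: a power $K$ of $8$, an integer $m$, the number $R\ge8K$, and an integer $\nu\ge m+2$. Put $D=R^\nu/K$ and $h^*=\nu(L-1)+m-1$. The tree series are distinct from the block series and the drivers.

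A node of height $(k-1)m+j-1$, with $1\le k\le L$ and $1\le j\le m$, is called *low*, of *level* $k$ and *stage* $j$. The remaining nodes are *high*. We take $g_h=g$ at the heights of low nodes and $g_h=G$ at the heights of high nodes.

Split the ports of each block into $R^{\nu-1}$ *bundles*, each a union of $R/(8K)$ parallel classes. Label the nodes by ports, from the top down.

* High nodes and nodes of level $L$ have label $J^*$.
* A node of stage $j\ge2$ passes its label to all its children.
* A node of stage $1$ and level $k\ge2$ with label $J$ selects one bundle from each of the $K$ blocks of $\mathrm{in}(J)$. The $R$ ports obtained label its $R$ children. Over all such nodes with label $J$, the bundles are selected equally often.

By downward induction, each label of level $k$ occurs at stage $j$ exactly $R^{(\nu-m)(k-1)+m-j}$ times. For $j=1$ and $k\ge2$ this number is divisible by $R^{\nu-1}$, as the last rule requires.

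A node of level $1$ with label $J$ has coefficient $\beta=\kappa/(KD)$ on each series of $\mathrm{in}(J)$. All other tree series are white noise. A label of level $1$ occurs at most $R^m\le KD$ times. Thus $\|A\|_2\le\epsilon$, and each row and column of $A$ has at most $(K+1)D$ non-zero entries. The family is $\epsilon$-regular and $d\asymp R^{\nu L}$.

At equal times, block series are uncorrelated with all other series, since they involve different innovations. So (5) and (6) hold for the full matrix $\Gamma$.

The idea is that shrinkage on $\mathrm{in}(J)$ makes the Lasso select the block $c(J)$, with the signs of $\psi_J$. Although $\psi_J$ has mean zero, its sign vector does not. Averaging over a parallel class cancels the $\psi_J$ and leaves an error that is the same for all bundles. The number of equations sharing an error therefore grows from level to level, and the high nodes amplify that error.

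### 4.2 Example 2

This example is used for Theorem 4. Take $K=1$, $D=R^m$, $h^*=Lm$ and $g_h=G$ for all $h$.

The root has label $J^*$. A node of height $km$ with label $J$ passes this label to all its descendants of height greater than $(k-1)m$. If $k\ge2$, its $D$ descendants of height $(k-1)m$ are labelled by the $D$ ports of the block $\mathrm{in}(J)$. If $k=1$, these descendants are leaves, and we *identify* them with the $D$ series of $\mathrm{in}(J)$.

Besides its driver, each leaf has its own lag as a regressor, with coefficient $\kappa$. Every other node, with label $J$, has coefficient $\kappa/D^2$ on each series of $J$. Rows and columns of $A$ have at most $D^2$ non-zero entries, and $\|A\|_2\le(\sqrt2+2)\kappa\le\epsilon$. The family is $\epsilon$-regular and $d\asymp R^{mL}$.

The covariance of two block series is still given by $I+\sum_Jb_Jb_J^\top$, unless both are leaves.

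Here the source of error is the familiar bias of order $1/n$ in the autoregressive coefficients of the leaves. That such biases survive pooling is known from dynamic panels (Nickell, 1981). In this example the equations share no parameter, and the weights magnify the bias by a power of $d$.

### 4.3 Conclusions

Row- and column-wise sparsity does not by itself justify maximizing a joint Gaussian likelihood, with or without an $\ell_1$ penalty. The norm $\|P\|_\infty$ can be computed from the chosen weights before fitting. If it exceeds one, one can shrink the off-diagonal weights until Theorem 1 applies with $l=\infty$. Alternatively, one can select the support row by row and use the stopped iteration of Theorem 5.

The lower bounds are worst-case statements. Their sparsity is fixed but very large, and it grows as $\gamma$ approaches $1/l$, so they do not predict failure in small simulation designs. Theorem 3 does not cover penalties below $C_0\delta_n$, and Theorem 4 concerns known weights. For the row-sum norm of the unthresholded weighted Lasso, our results only place the worst-case exponent of $d$ between $1/l$ and $2/l$.

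## 5 Proofs

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a standard Gaussian vector $Y$, with probability at least $1-2e^{-x}$, the form $Y^\top BY$ is within $C(\|B\|_F\sqrt x+\|B\|_2x)$ of its mean.

Under Assumption G, the Gaussian vector $(\varepsilon_t,W_{t-1})_{p<t\le n}$ has a covariance matrix of bounded spectral norm. For a deterministic matrix $F$, both $N\langle F,\Xi\rangle$ and $N\langle F,\hat\Gamma\rangle$ are quadratic forms in this vector, with coefficient matrix $I_N\otimes F$ in the appropriate block. Hence, for $0<x\le N$,
$$\Pr\big(|\langle F,\Xi\rangle|>C\|F\|_F\sqrt{x/N}\big)\le2e^{-x},\tag{7}$$
and the same holds for $\hat\Gamma-\Gamma$. Here $C$ depends only on bounds for $\sum_j\|\mathbb A^j\|_2$ and $\|\Sigma\|_2$.

We apply (7) with $x=4\log(dn)$, together with union bounds. In particular, $\|\Xi\|_{\max}$, $\|\Omega\Xi\|_{\max}$ and $\|\hat\Gamma-\Gamma\|_{\max}$ are $O(\delta_n)$ with high probability.

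A matrix $A+\Delta$ solves (1) if and only if
$$Q\Delta\hat\Gamma=Q\Xi-\lambda Z\tag{8}$$
for some $Z$ with $\|Z\|_{\max}\le1$ that equals $\operatorname{sign}(A+\Delta)$ on the support of $A+\Delta$.

### Proof of Theorem 1

Put $r_i=\|\Delta_i\|_{\hat\Gamma}$ and $\pi_i=\|(P\Delta)_i\|_{\hat\Gamma}$. Then
$$\|\pi\|_l\le\|P\|_l\|r\|_l.\tag{9}$$
For $l=\infty$ this is the triangle inequality. For $l<\infty$ it is the inequality of Marcinkiewicz and Zygmund (1939). To verify it, take an auxiliary vector $Y\sim N(0,\hat\Gamma)$ and average $\|P\Delta Y\|_l^l\le\|P\|_l^l\|\Delta Y\|_l^l$ over $Y$.

Multiply row $i$ of (8) by $\Delta_i$. Since $-Z_i^\top\Delta_i\le2\sqrt s\|\Delta_i\|_2-\|\Delta_i\|_1$, we get
$$Q_{ii}r_i(r_i-\pi_i)\le2\lambda\sqrt s\|\Delta_i\|_2-\tfrac\lambda2\|\Delta_i\|_1 .$$
By (3), $\|\Delta_i\|_2\le\mu^{-1/2}(r_i+\tau\|\Delta_i\|_1)$. With $b_0=2\lambda\sqrt{s/\mu}/q_0$, it follows that
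$$\tfrac\lambda4\|\Delta_i\|_1\le Q_{ii}\,r_i(\pi_i+b_0-r_i).\tag{10}$$
Thus $r_i\le\pi_i+b_0$, and (9) gives $\|r\|_l\le b_0d^{1/l}/(1-\vartheta)=b$.

Consequently $\pi_i+b_0\le\vartheta b+(1-\vartheta)b=b$, so the right side of (10) is at most $q_1b^2/4$. This proves the second bound. The third follows from (3). ∎

### Proof of Theorem 2

The eigenvalues of $\mathcal H$ lie in $[M^{-2},\|\Omega\|_2\|\Gamma\|_2]$. Each entry of $\Lambda$ therefore has the form $\langle F,\Xi\rangle$ with $\|F\|_F\le C$, and (7) gives the first claim.

Let $\hat{\mathcal H}\Delta=(\Omega\Delta\hat\Gamma)_S$ and $\mathcal E=\hat{\mathcal H}-\mathcal H$. Write $|\Delta|_l$ for the $l$-norm of the vector $(\|\Delta_i\|_2)_i$. With high probability, $\|x\|_2\le C\|x\|_{\hat\Gamma}$ for all $s$-sparse $x$.

Suppose that $\hat{\mathcal H}\Delta=F$. Multiplying row $i$ by $\Delta_i$ gives $r_i\le\pi_i+C\|F_i\|_2$. By (9), $\hat{\mathcal H}$ is invertible and
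$$|\hat{\mathcal H}^{-1}F|_l\le C|F|_l/(1-\vartheta).$$
The same bound holds for $\mathcal H$. Moreover,
$$\|(\mathcal E\Delta)_i\|_2\le s\|\hat\Gamma-\Gamma\|_{\max}\sum_k|\Omega_{ik}|\,\|\Delta_k\|_2 .$$
The absolute row and column sums of $\Omega$ are at most $M$, so $|\mathcal E\Delta|_l\le C\delta_n|\Delta|_l$.

The normal equations give $\hat A^{(ML)}-A=\Lambda-\hat{\mathcal H}^{-1}\mathcal E\Lambda$. Since $|\Lambda|_l\le Cd^{1/l}\delta_n$, the theorem follows.

For later use, we expand once more:
$$\hat A^{(ML)}-A=\Lambda-\mathcal H^{-1}\mathcal E\Lambda+\hat{\mathcal H}^{-1}\mathcal E\mathcal H^{-1}\mathcal E\Lambda.\tag{11}$$
With high probability, the entries of the last term are at most $Cd^{1/l}\delta_n^3/(1-\vartheta)^2$ in absolute value. ∎

### Proof of Theorem 3

We use Example 1 and the primal–dual witness method of Wainwright (2009). The criterion (1) separates into the tree rows and the remaining rows, so we consider only the former.

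Constants in $O(\cdot)$ depend only on $\epsilon,K,m$. Terms $o(1)$ vanish as $n\to\infty$ for fixed $R$ and $\nu$, uniformly in the node and in $\lambda$. For vectors, both symbols refer to the largest absolute entry.

**Step 1: the witness.** For a node $v$ with label $J$, put
$$T_v=\mathrm{in}(J)\cup c(J),\qquad z_v=\mathbf 1_{\mathrm{in}(J)}+\operatorname{sign}\psi_J=\mathbf 1_{\mathrm{in}(J)}+\tfrac14\psi_J-\tfrac34\mathbf 1_{c(J)} .$$
Let $w=Q\Xi/\lambda$. With high probability, $\|\hat\Gamma-\Gamma\|_{\max}=o(1)$, $\|Q-\Omega\|_\infty=o(1)$, and
$$\|w\|_{\max}\le\tfrac14,\qquad\max_v\|(w_v)_{T_v}\|_2\le\tfrac14\qquad\text{for all }\lambda\ge C_0\delta_n .$$
For the last bound, apply (7) over a $1/2$-net of the unit sphere of $\mathbb R^{T_v}$, whose size is fixed, and use $\|(Q-\Omega)\Xi\|_{\max}=o(\delta_n)$. The constant $C_0$ is absolute because $\|A\|_2,\|P\|_2\le1/2$. We work on this event.

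We shall construct $U$, with rows $U_v$ supported on $T_v$, such that $Z_v=w_v-\hat\Gamma(QU)_v$ satisfies
$$Z_v=z_v=\operatorname{sign}(A_v+\lambda U_v)\ \text{ on }T_v,\qquad|Z_v|<1\ \text{ off }T_v.\tag{12}$$
By (8), $A+\lambda U$ then gives the tree rows of a minimizer.

These rows are unique. The loss is a strictly convex function of $\Delta\hat\Gamma^{1/2}$, so all minimizers share $\Delta\hat\Gamma$ and $Z$. They therefore vanish off the sets $T_v$, and they coincide because each $\hat\Gamma_{T_vT_v}$ is positive definite.

**Step 2: one row.** Write $T=T_v$. On the block series, $\Gamma=\Gamma^\circ+F$, where $\|F\|_{\max}\le1/D$ and $\Gamma^\circ$ is block diagonal. Its blocks are $I$ at level $0$ and $I+\kappa^2\Pi^\circ$ at the other levels. Both $\Gamma^\circ$ and its inverse have $\infty$-norm at most $2$. For $x$ supported on $T$, it follows that
$$\Gamma x=O(\|x\|_\infty),\qquad\Gamma_{TT}^{-1}x=O(\|x\|_\infty).\tag{13}$$
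For the second claim, put $y=\Gamma_{TT}^{-1}x$. Since $\Gamma_{TT}\succeq I$, we have $\|y\|_1\le|T|\,\|x\|_\infty$, where $|T|=(K+1)D$. Now use $y=(\Gamma^\circ_{TT})^{-1}(x-F_{TT}y)$.

By (5) and (6),
$$\xi_v:=\Gamma_{TT}^{-1}z_v=\alpha\mathbf 1_{\mathrm{in}(J)}-\zeta\psi_J-\omega\mathbf 1_{c(J)},$$
where
$$(1+\kappa^2)\alpha-\frac{7\kappa^2\zeta}{\sqrt{8K}}=1,\qquad\kappa^2\sqrt{\frac K8}\,\alpha-(1+\kappa^2)\zeta=\frac14,\qquad\Big(1+\frac{\kappa^2}K\Big)\omega=\frac34 .$$
As $K\to\infty$, both $\alpha$ and $\zeta/\sqrt{8K}$ have limits in $(0,1)$. Fix $K\ge8$ such that
$$0<\alpha\le1,\qquad2\le\zeta\le\sqrt{8K},\qquad0.7\le\omega\le0.75 .$$
Then (5) and (6) also give
$$|\Gamma\xi_v|\le\kappa^2\quad\text{off }T_v.\tag{14}$$
Put $a_j=1+g+\dots+g^{j-1}$, and fix $m$ such that $(\sqrt g-1)a_m\ge20K$.

**Step 3: an approximate solution on the low nodes.** Define $\Pi_vx=\Gamma_{TT}^{-1}(\Gamma x)_T$. For low nodes $v$, put
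$$(\mathcal FU)_v=\frac gR\sum_{v'\text{ child of }v}\Pi_vU_{v'},$$
which is zero for leaves. By (13), $\|\mathcal FU\|_{\max}=O(\|U\|_{\max})$.

If $v$ has stage at least $2$, then $\Pi_vU_{v'}=U_{v'}$. Suppose that $v$ has stage $1$, that its child $v'$ has label $J'$, and that $x$ is supported on $T_{v'}$. Let $\bar x$ be the mean of $x$ over $\mathrm{in}(J')$. On $T_v$, the vector $\Gamma x_{\mathrm{in}(J')}$ equals $\kappa^2\sqrt{K/8}\,\bar x\,\psi_{J'}$. By (5),
$$\Pi_vx=x_{c(J')}+\frac{\kappa^2\sqrt{K/8}}{1+\kappa^2}\,\bar x\,\psi_{J'}.\tag{15}$$

Follow a vector up the tree. After one step of type (15), it vanishes on the block of its new label. After two such steps, it also has mean zero on the input of its new label. After three, it is zero. Hence $\mathcal F^{3m}=0$, and $(I-\mathcal F)^{-1}$ has norm $O(1)$ with respect to $\|\cdot\|_{\max}$.

Let $\eta_v$ be $\Gamma_{TT}^{-1}(w_v)_T$ with its mean on each block subtracted. Then $\|\eta_v\|_2\le1/4$, and the subtracted means are at most $D^{-1/2}\le1/R$ in absolute value. Define $U^0$ on the low nodes by
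$$U^0=\mathcal FU^0+\eta-\xi .$$
There is a constant $\bar C=O(1)$ with $\|U^0\|_{\max}+1\le\bar C$.

At stage $1$, $(\mathcal FU^0)_v$ vanishes on $c(J)$. So at stage $j$,
$$(U_v^0)_{c(J)}=a_j\big(\zeta\psi_J+\omega\mathbf 1_{c(J)}+\eta'\big),$$
where $\eta'$ is a convex combination of restrictions of the $\eta_{v'}$. It has mean zero and entries of modulus at most $1/4$. Since $\zeta\ge2$, the entrywise product $z_v\circ U^0_v$ is at least $a_j$ on $c(J)$.

Next consider $\mathrm{in}(J)$. At stage $1$, the mean of $(\mathcal FU^0)_v$ over this set is $0$ at level $1$, and $ga_m\omega/K$ at higher levels, by (15). Thus the mean of $U_v^0$ over the input depends only on the level and stage of $v$.

At a node of stage $1$ and level at least $2$, all vectors $\psi_{J'}$ therefore enter $(\mathcal FU^0)_v$ with the same coefficient. They cancel, because the labels of the children form complete parallel classes. What remains is at least $(ga_m/K)(\omega-\frac14)\ge0.4\,ga_m/K$ on all of $\mathrm{in}(J)$.

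At stage $j$, the entries of $U^0_v$ on $\mathrm{in}(J)$ are consequently at least
$$0.4\,g^ja_m/K-1.25\,a_j\ge a_j\big(0.4(g-1)a_m/K-1.25\big)\ge a_j .$$
We have shown that
$$z_v\circ U_v^0\ge a_j\quad\text{on }T_v\text{ at levels }k\ge2,\text{ and on }c(J)\text{ at level }1.\tag{16}$$

**Step 4: the exact solution.** Put $G'=G/\sqrt g>1$. For $h\ge Lm-1$, let
$$\underline a_h=\tfrac12a_m(G')^{h-Lm+1},\qquad\bar a_h=\bar C(2G)^{h-Lm+1}.$$
Let $\mathcal K$ be the compact convex set of all $U$, with $U_v$ supported on $T_v$, such that:

* $\|U_v-U_v^0\|_\infty\le1/2$ for low nodes;
* $\underline a_h\le z_v\circ U_v\le\bar a_h$ on $T_v$ for high nodes of height $h$.

By (16), every $U\in\mathcal K$ also satisfies the second condition at height $Lm-1$.

For a low node, multiply the equation $(Z_v)_T=z_v$ by $\Gamma_{TT}^{-1}$. It becomes
$$U_v-(\mathcal FU)_v=\eta_v-\xi_v+\rho_v(U).$$
The affine term $\rho_v(U)$ has three parts:

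* the subtracted block means, which are $O(1/R)$;
* the term $P_{vv^+}\Pi_vU_{v^+}$ from the parent $v^+$, which is $O(G^2/R)$ on $\mathcal K$ by (13);
* terms containing $Q-\Omega$ or $\hat\Gamma-\Gamma$, which are $o(1)$ because they involve a bounded number of bounded entries of $U$.

For a high node, all neighbours have label $J^*$. The same equation becomes
$$U_v=Q_{vv}^{-1}\Big(\hat\Gamma_{TT}^{-1}(w_v-z_v)_T-\sum_{v'\ne v}Q_{vv'}U_{v'}\Big).\tag{17}$$
The first term in the bracket has entries of modulus at most $7\zeta+1+o(1)\le8K$.

Map $U\in\mathcal K$ to the matrix whose low rows are $U^0+(I-\mathcal F)^{-1}\rho(U)$ and whose high rows are the right side of (17). For large $R$, and then large $n$, the low rows of the image satisfy their constraint.

For a high row, note that $-Q_{vv'}>0$ on all edges of the tree. After entrywise multiplication by $z_v$, the image lies between
$$(G-o(1))\underline a_{h-1}-9K\qquad\text{and}\qquad\big(\tfrac12+2G^2/R+o(1)\big)\bar a_h+9K .$$
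The first quantity is at least $\underline a_h$, because $G-G'\ge\sqrt g-1$ and $(\sqrt g-1)\underline a_{h-1}\ge10K$. The second is at most $\bar a_h$, because $\bar a_h\ge2a_m\ge40K$.

The map thus sends $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point $U$. This point satisfies $(Z_v)_{T_v}=z_v$ for all $v$, and
$$U_v=U_v^0+O(G^2/R)+o(1)\qquad\text{for low }v.\tag{18}$$

Put $\lambda_0=\beta/(2\bar C)$. On the inputs of level $1$, the entries of $A_v+\lambda U_v$ lie in $(0,2\beta)$. On all other parts of the sets $T_v$ we have $A_v=0$, and the signs are correct by (16) and the definition of $\mathcal K$. This proves the first part of (12).

**Step 5: the inactive coordinates.** Let $V=(QU)_v$, and let $V'$ be its restriction to the complement of $T=T_v$. We claim that
$$\Gamma V'=O(G^2/R)+o(1).\tag{19}$$
Only neighbours with a different label contribute to $V'$. In particular, $V'=0$ for high nodes. A parent with a different label is low, and contributes $O(1/R)+o(1)$ to $\Gamma V'$ by (13).

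Children with different labels occur only at stage $1$. By (13) and (18), their contribution to $\Gamma V'$ is
$$-\frac gR\sum_{v'}\Gamma(U^0_{v'})_{\mathrm{in}(J')}+O(G^2/R)+o(1),$$
where $J'$ is the label of $v'$. On $T$, the sum vanishes by the cancellation in Step 3. Off $T$, the term of $v'$ is supported on $\mathrm{in}(J')$ and the blocks directly below it. These sets are disjoint for different children, so the scaled sum is $O(1/R)$. This proves (19).

The norm $\|V'\|_1$ is bounded as $n\to\infty$. So is $\|V\|_1$, because $\hat\Gamma_{TT}V_T=(w_v-z_v-\hat\Gamma V')_T$. We may therefore replace $\hat\Gamma$ by $\Gamma$ at a cost of $o(1)$. By (13) and (19),
$$\hat\Gamma V=\Gamma\,\Gamma_{TT}^{-1}(w_v)_T-\Gamma\xi_v+O(G^2/R)+o(1).$$
Off $T$, the first term is at most $\kappa^2/2$ in absolute value, since the covariance of the block series is within $2\kappa^2$ of $I$ in spectral norm. With (14), we obtain off $T$
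$$|Z_v|\le\tfrac14+2\kappa^2+O(G^2/R)+o(1)<1$$
for large $R$ and $n$. This completes the proof of (12).

**Step 6: the size of the error.** Since $h^*-Lm+1=(\nu-m)(L-1)$ and $d\asymp R^{\nu L}$, the non-zero entries of $U$ at the root have modulus at least
$$(G')^{(\nu-m)(L-1)}\ge c\,d^{(1-m/\nu)\log G'/\log R},$$
with $c>0$ independent of $d$. In case (a), $\log G'/\log R>\gamma$ for large $R$. In case (b), this ratio is $\gamma_0/2$, and we take $\gamma=\gamma_0/3$. For large $\nu$, the first bound of the theorem follows.

There are $R^{(\nu-m)(L-1)}\ge cd^{1-m/\nu}$ nodes of level $L$ and stage $m$. Each has an error of modulus at least $\lambda$ in every column of $c(J^*)$. Taking also $\nu>m/\epsilon$ gives the second bound. ∎

### Proof of Theorem 4

We use Example 2. In case (b), put $\gamma=\gamma_0/1.05$. Then $\gamma<\gamma_0<1.1\gamma$ in both cases. The operator $\mathcal H$ does not couple tree rows with other rows, so only tree rows matter.

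**Step 1: amplification.** For $y=(y_0,\dots,y_{h^*})$, define a matrix $\Phi(y)$ supported on $S$ as follows. A node of height $h\ge1$ with label $J$ has row $y_h\mathbf 1_J$. A leaf $v$ has the entry $y_0$ in position $(v,v)$. All other entries are zero.

By (5) and (6) with $K=1$, we have $(\Gamma\mathbf 1_J)_J=(1+\kappa^2)\mathbf 1_J$. The covariance between any series of $J$ and any series of $\mathrm{in}(J)$ is $7\kappa^2/(\sqrt8D)$. All leaves have the same variance, which is at most $3$. Drivers are uncorrelated with all other series at equal times.

These facts show that $\mathcal H\Phi(y)=\Phi(\mathsf Ty)$ for a tridiagonal matrix $\mathsf T$ with negative entries next to the diagonal. They also give
$$-\frac{\mathsf T_{h,h-1}}{\mathsf T_{hh}}\ \ge\ \begin{cases}G\kappa^2/D,&h=1,\\ G\kappa^2/4,&h=km+1,\ k\ge1,\\ G,&\text{otherwise.}\end{cases}$$

A positive diagonal similarity turns $\mathsf T$ into a positive definite matrix with non-positive off-diagonal entries. Hence $\mathsf T^{-1}$ has non-negative entries.

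Let $e_h$ denote the unit vectors and put $y=\mathsf T^{-1}e_0$. Since $y\ge0$, the equations $\mathsf Ty=e_0$ give $y_0\ge1/3$ and $y_h\ge(-\mathsf T_{h,h-1}/\mathsf T_{hh})y_{h-1}$. Therefore $y_{h^*}\ge c(G^m\kappa^2/4)^L$, with $c>0$ independent of $L$. As $d\asymp R^{mL}$, we can fix $m$ so large that, for some $\gamma'>\gamma$ and all large $d$,
$$y_{h^*}\ge d^{\gamma'}.$$

Let $\Theta=\Phi(e_{h^*})/|J^*|$, so that $\langle\Theta,\Delta\rangle$ is an average of entries in the root row of $\Delta$. Put $\Phi^*=\mathcal H^{-1}\Theta$. This matrix is non-negative, and by the symmetry of $\mathcal H$,
$$\sum_{v\text{ leaf}}\Phi^*_{vv}=\langle\Theta,\mathcal H^{-1}\Phi(e_0)\rangle=y_{h^*}.\tag{20}$$

**Step 2: the second-order bias.** Let $\Psi=\langle\Theta,\Lambda-\mathcal H^{-1}\mathcal E\Lambda\rangle$. Since $\mathrm E\Lambda=0$,
$$-\mathrm E\Psi=\sum_{(k,j),(v,j')\in S}\ \sum_i(\Omega\Phi^*)_{ki}\,\mathcal H^{-1}_{(k,j),(v,j')}\operatorname{Cov}\big(\hat\Gamma_{ij},(\Omega\Xi)_{vj'}\big).\tag{21}$$
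In any non-zero term, $k$ and $v$ are tree nodes, and $i,j,j'$ are regressors of tree nodes.

We have $\operatorname{Cov}(X_{t+u},\Omega\varepsilon_t)=A^u$ for $u\ge0$, and this covariance is zero for $u<0$. By Isserlis' formula, the covariance in (21) equals
$$\frac1{N^2}\sum_{u=0}^{N-2}(N-1-u)\Big[(A^u)_{iv}(A^{u+1}\Gamma)_{jj'}+(A^u)_{jv}(A^{u+1}\Gamma)_{ij'}\Big].\tag{22}$$

We identify the non-zero terms of (21).

1. A non-leaf node is not a regressor, and a leaf is a regressor only in its own equation. So $v$ is a leaf, and one of $i,j$ equals $v$.
2. Suppose that $j'$ is the driver of $v$. Since $\mathcal H$ does not couple driver columns with other columns, $j$ is a driver. Then row $j$ of $A$ is zero and $j\ne v$, so (22) vanishes. Hence $j'=v$.
3. Drivers and block series of level at least $1$ are uncorrelated with earlier values of a leaf. So both $i$ and $j$ are leaves.
4. The condition $(k,j)\in S$ now forces $k=j$. Also $(\Omega\Phi^*)_{ki}=\Omega_{ki}\Phi^*_{ii}$, which vanishes for distinct leaves.

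Only the terms with $i=j=j'=k=v$ remain. For these, $(A^u)_{vv}=\kappa^u$ and $(A^{u+1}\Gamma)_{vv}=\kappa^{u+1}\Gamma_{vv}$. Thus (22) is at least $\kappa\Gamma_{vv}/N$ for $N\ge2$. Positive definiteness gives $\mathcal H^{-1}_{(v,v),(v,v)}\ge1/\Gamma_{vv}$. By (20),
$$|\mathrm E\Psi|\ge\kappa y_{h^*}/N\ge\kappa d^{\gamma'}/n .$$

**Step 3: from the mean to high probability.** We use Theorem 8 of Carbery and Wright (2001). For a non-zero polynomial $\Psi$ of degree at most four in Gaussian variables, it gives
$$\Pr\big(|\Psi|\le x(\mathrm E\Psi^2)^{1/2}\big)\le Cx^{1/4},$$
with an absolute constant $C$. Our $\Psi$ is such a polynomial, and $(\mathrm E\Psi^2)^{1/2}\ge|\mathrm E\Psi|$. Since $\gamma'>\gamma$, we have $|\Psi|\ge2d^\gamma/n$ with high probability.

To control the last term of (11), put $1/l'=\min(1.1\gamma_0,1/2)$. If $l'=2$, then $\|P\|_{l'}\le\epsilon$. Otherwise, (4) gives $\|P\|_{l'}\le g^{-0.1}+GR^{-1/2}$, which is below one when $R$ is chosen large enough.

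We may therefore use (11) with $l'$. Since $1/l'\le1.21\gamma$ and $d^\gamma\le n^2$, its last term has entries of modulus at most
$$Cd^{1.21\gamma}\delta_n^3\le C'\,\frac{d^\gamma}n\,n^{-0.08}(\log n)^{3/2}=o(d^\gamma/n).$$
Hence, with high probability,
$$\|\hat A^{(ML)}-A\|_{\max}\ge|\langle\Theta,\hat A^{(ML)}-A\rangle|\ge d^\gamma/n.\qquad∎$$

### Proof of Theorem 5

The errors $\Delta^{[k]}=\tilde A^{[k]}-A$ satisfy
$$\Delta^{[k+1]}=\Delta^{[k]}-\sigma\big(Q\Delta^{[k]}\hat\Gamma-Q\Xi\big)_S,\qquad\Delta^{[0]}_i=\hat\Gamma_{S_iS_i}^{-1}(\Xi_i)_{S_i},$$
where $S_i$ is the support of $A_i$. Define $\bar\Delta^{[k]}$ by the same formulas, with $\Omega$ and $\Gamma$ in place of $Q$ and $\hat\Gamma$. Then
$$\bar\Delta^{[k]}-\Lambda=(I-\sigma\mathcal H)^k(\bar\Delta^{[0]}-\Lambda).$$

Put $\varrho=1-\sigma/M^2$. Each entry of the last matrix has the form $\langle F,\Xi\rangle$ with $\|F\|_F\le C\varrho^k$. By (7), with high probability and for all $k\le n$,
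$$\|\bar\Delta^{[k]}-\Lambda\|_{\max}\le C\varrho^k\delta_n,\qquad\|\bar\Delta^{[k]}\|_{\max}\le C\delta_n .$$

For $\Delta$ supported on $S$ and arbitrary matrices $B,B'$, we have $\|B\Delta B'\|_{\max}\le s\|B\|_\infty\|\Delta\|_{\max}\|B'\|_{\max}$. Subtracting the two recursions therefore gives
$$\|\Delta^{[k+1]}-\bar\Delta^{[k+1]}\|_{\max}\le C_1\|\Delta^{[k]}-\bar\Delta^{[k]}\|_{\max}+C\delta_n^2,$$
where we may take $C_1\ge2$. The initial difference is $O(\delta_n^2)$, so the difference at step $k$ is $O(C_1^k\delta_n^2)$. This proves the bound.

For polynomial $d$, we have $\delta_n^2=O(\log(n)/n)$. The stated range of $k$ then makes both terms $o(n^{-1/2})$. ∎

### Proof of Corollary 6

The consistency statements in (i) follow from Theorems 1 and 2. For divergence, take $\epsilon\le\vartheta$ in case (a). Use Theorem 3 with $1/(2a)<\gamma<1/l$, and Theorem 4 with $1/a<\gamma<\min(1/l,2/a)$.

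For (ii), first let $\theta\le1$. The Riesz–Thorin theorem gives $\|P\|_l\le\vartheta^{2/l}$ for $l\ge2$. With $l=2+\log d$,
$$\frac{d^{1/l}}{1-\vartheta^{2/l}}=O(\log d).$$
The constants in Theorems 1 and 2 do not depend on $l$, so both estimators are consistent.

If $\theta>1$, apply case (b) of Theorems 3 and 4 with $\epsilon\le\min(\vartheta,\theta-1)$ and $a=2/\gamma$. ∎
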